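# A Shorter Proof of Mycielski's Linear Learning Theorem

Claude

*Autonomous unpublished manuscript*

We give a shorter proof of Mycielski's bound on the errors of a linear learning algorithm with threshold $\alpha$. As in the original, the Hilbert space may be real or complex, and the only assumption is that some linear model fits all the data with relative error at most $\alpha/2$. The proof consists of one substitution, one expansion of a square, and a summation.

## 1. Introduction

A basic problem of learning theory is to predict the values of a function one after another, each value being revealed only after it has been predicted. One simple method keeps a linear model and, whenever the relative error exceeds a threshold $\alpha$, makes the least change which fits the last value exactly. This change is the projection step of Kaczmarz [3]. The main theorem of Mycielski's paper [4, Theorem 4.1] bounds the errors of this method when some linear model fits all the data within $\alpha/2$.

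Here I prove that theorem with its full hypothesis and conclusion unchanged. The proof in [4] computes the new distance to the good model from the old one, and must then split the cross term into the error of the algorithm and the error of the good model. If we compute instead the *old* distance from the *new* one, the cross term is already bounded by the hypothesis, and there is nothing to split. The original proof is short, so the saving is necessarily small, and both proofs measure progress by the same squared distance.

Expanding about the new point is a familiar device in the theory of proximal methods and implicit learning (see [8] and [1, Lemma 5.1]). My contribution is only to observe that it makes Mycielski's theorem immediate. Closely related also are the energy conservation relation of adaptive filtering [9] and Needell's analysis of the Kaczmarz method with noise [7]. Mycielski returned to the subject in [5, 6]; I have not seen the proofs given there.

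The proof is in Section 3 and uses no result from these papers. The comments which follow it compare it with the proof in [4] and with the proofs obtainable from [1, 7, 9].

## 2. Notation

$H$ is a *Hilbert space* over $\mathbb R$ or $\mathbb C$. Its *inner product* is linear in the first variable and conjugate linear in the second. Multiplying out $\langle u+v,u+v\rangle$ gives

$$\|u+v\|^2\geqslant\|u\|^2-2|\langle u,v\rangle|+\|v\|^2. \tag{1}$$

For $v\ne0$ we write $v^\circ=v/\|v\|$.

$x_0,x_1,\ldots$ is an arbitrary sequence in a set $X$.

$\varphi$ maps $X$ into $H-\{0\}$, and $\varphi_t=\varphi(x_t)$.

$f$ is any scalar valued function on $X\times\{0,1,\ldots\}$.

## 3. How to Bound the Errors

At time $t$ the learner holds a vector $a_t\in H$ and commits the *relative error*

$$e_t=(f(x_t,t)-\langle\varphi_t,a_t\rangle)/\|\varphi_t\|.$$

The algorithm, whose label we keep from [4], starts from any $\alpha\geqslant0$ and $a_0\in H$ and sets

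$$a_{t+1}=\begin{cases}a_t+\bar e_t\varphi_t^\circ&\text{if }|e_t|>\alpha,\\ a_t&\text{otherwise.}\end{cases} \tag{$L_3$}$$

3.1. THEOREM ON $(L_3)$ (Mycielski). *Suppose that $a^*\in H$ satisfies*

$$|f(x_t,t)-\langle\varphi_t,a^*\rangle|/\|\varphi_t\|\leqslant\alpha/2\qquad\text{for all }t. \tag{2}$$

*Then*

$$\sum_{|e_t|>\alpha}|e_t|(|e_t|-\alpha)\leqslant\|a^*-a_0\|^2. \tag{3}$$

*Proof.* If $|e_t|>\alpha$ then $\langle\varphi_t,a_{t+1}\rangle=\langle\varphi_t,a_t\rangle+e_t\|\varphi_t\|=f(x_t,t)$, so (2) says that $|\langle\varphi_t^\circ,a^*-a_{t+1}\rangle|\leqslant\alpha/2$. Therefore, by (1),

$$\|a^*-a_t\|^2=\|(a^*-a_{t+1})+\bar e_t\varphi_t^\circ\|^2\geqslant\|a^*-a_{t+1}\|^2-\alpha|e_t|+|e_t|^2. \tag{4}$$

Thus the nonnegative number $\|a^*-a_t\|^2$ falls by at least $|e_t|(|e_t|-\alpha)$ when $|e_t|>\alpha$, and it is unchanged at all other times. Summing over $t$ gives (3). ∎

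3.2. COMMENTS. 1. The proof in [4] introduces the auxiliary scalar

$$\gamma_t=e_t-\langle\varphi_t^\circ,a^*-a_t\rangle$$

and identifies it with the relative error of $a^*$. It then runs through five equalities and two inequalities. In that expansion $|e_t|^2$ first appears with the unfavorable sign. Hence the cross term has to be kept as a real part and rewritten by means of $\gamma_t$, so that a term $-2|e_t|^2$ can be extracted to reverse the sign. Only the remainder can be estimated.

In (4) the term $|e_t|^2$ has the right sign from the start, and the whole cross term is estimated by its modulus. The auxiliary scalar, the splitting and the cancellation all disappear. In their place we use only the defining property of the algorithm, that a correction fits the last value.

2. The orthogonal decomposition used in [7], or the energy relation of [9], leads to another proof. Let $|e_t|>\alpha$, $p=\langle\varphi_t^\circ,a^*-a_t\rangle$ and $q=\langle\varphi_t^\circ,a^*-a_{t+1}\rangle$. Two applications of the theorem of Pythagoras give

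$$\|a^*-a_t\|^2-\|a^*-a_{t+1}\|^2=|p|^2-|q|^2.$$

One still needs the first sentence of our proof, to get $|q|\leqslant\alpha/2$. Then one must show that $p=q+e_t$, deduce $|p|\geqslant|e_t|-\alpha/2\geqslant0$, square, and subtract. A single use of (1) replaces the identity and these last steps.

For $H=\mathbb R^d$ one can also apply [1, Lemma 5.1], at the times of correction, to the losses

$$\ell_t(a)=|e_t|\,|f(x_t,t)-\langle\varphi_t,a\rangle|/\|\varphi_t\|.$$

This requires the proof of that lemma, which concerns general convex losses, and a verification that $a_{t+1}$ minimizes $\ell_t(a)+\frac12\|a-a_t\|^2$.

3. Elementary geometry explains both the product in (3) and the factor $1/2$ in (2). Regard $H$ as a real space and let $|e_t|>\alpha$. By the first sentence of the proof, the foot of the perpendicular from $a^*$ to the line $a_ta_{t+1}$ lies within $\alpha/2$ of $a_{t+1}$. So the sphere with center $a^*$ through $a_{t+1}$ cuts from this line a chord $[a_{t+1},b]$ of length at most $\alpha$ (possibly $0$). The point $a_t$ lies outside this chord, and the theorem on the power of a point [2] gives

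$$\|a^*-a_t\|^2-\|a^*-a_{t+1}\|^2=\|a_t-a_{t+1}\|\,\|a_t-b\|\geqslant|e_t|(|e_t|-\alpha).$$

4. If (2) holds and at least one correction occurs, the right side of (3) can be lowered by $\alpha^2/4$. Indeed, let $|e_n|>\alpha$. By (2) and the Schwarz inequality, $|e_n|\leqslant\|a^*-a_n\|+\alpha/2$, whence

$$|e_n|(|e_n|-\alpha)\leqslant\|a^*-a_n\|^2-\alpha^2/4.$$

By (4), the terms of (3) with $t<n$ add up to at most $\|a^*-a_0\|^2-\|a^*-a_n\|^2$. Hence every nonempty partial sum, and so the whole sum, is at most

$$\|a^*-a_0\|^2-\alpha^2/4.$$

This value is attained. Take $H=\mathbb R$, $\varphi\equiv1$, $f\equiv\alpha/2$, $a^*=0$ and $a_0=-r$, where $r>\alpha/2$. Then $e_0=r+\alpha/2$ and all later errors vanish, so the sum equals $r^2-\alpha^2/4$.
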